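# On large wavelet random matrices based on operator fractional measurements: pseudospectra, Brown measures and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the wavelet random matrices of a $p$-variate operator fractional Brownian motion whose Hurst matrix $H$ need not be diagonalizable. We assume that the dilations $c^H$ obey a uniform growth bound, that the spectral amplitude is well conditioned, and that $p$ does not exceed the number of wavelet coefficients at the scale $a\to\infty$. The rescaled log-eigenvalues recover the distribution of Hurst exponents at all scales $a^\delta$, $0<\delta\le1$, if and only if an explicit pseudospectral functional vanishes asymptotically. Recovery holds for every admissible $H$ if and only if $p=o(\log a)$. When $p/\log a\to\infty$, the possible limits are exactly the mean-preserving spreads of the Hurst distribution within the admissible interval. For bounded, stationary, ergodic, finite-range Hurst matrices on a box of side much larger than $\log a$, under a numerical range condition, the limit is the real part of the Brown measure of the infinite-volume operator. The main tool is a two-sided, dimension-free form of Yamamoto's theorem on the singular values of matrix powers.

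## 1 Introduction

Let $X$ be a $p$-variate process observed over a window of length $n$, and let $D(2^j,k)\in\mathbb R^p$ be its wavelet coefficient at scale $a=2^j$ and shift $k$. Averaging over the $n_j$ available shifts gives the *wavelet random matrix*
$$
\mathbf W_j=\frac1{n_j}\sum_k D(2^j,k)D(2^j,k)^*. \tag{1.1}
$$
Wavelet eigenanalysis reads the scaling laws of $X$ from
$$
\widehat\Lambda_j=\frac1{2j}\log_2\mathbf W_j-\frac12I \tag{1.2}
$$
and from its empirical spectral distribution (e.s.d.) $\widehat\mu_j$.

We take $X$ to be an *operator fractional Brownian motion* (ofBm). This is a Gaussian process with stationary increments such that $\{X(ct)\}$ and $\{c^HX(t)\}$ have the same law for every $c>0$. The real parts of the eigenvalues of $H$ are the *Hurst exponents*, and their empirical law is the *Hurst distribution*. We ask what $\widehat\mu_j$ measures when the dimension and the scale both grow.

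In fixed dimension, it measures the Hurst distribution (Abry and Didier (2018)). Abry et al. (2021) treated a fixed number of exponents embedded in high-dimensional noise. Our starting point is Abry, Didier, Orejola and Wendt (2024). They showed that $\widehat\mu_j$ converges to the Hurst distribution for a mixture of $p=o(\sqrt{n/a})$ independent fractional Brownian motions with exponents drawn from a finite set, and they asked how universal this conclusion is. Abry et al. (2025) use it to estimate the number of Hurst modes from the histogram of $\widehat\mu_j$.

In their model, $H$ is diagonalized by a matrix of condition number $a^{o(1)}$. This is restrictive in high dimensions. For example, a directed coupling between neighboring components can make the condition number exponential in $p$.

We show that the conclusion itself changes without this restriction. Let $J$ be the nilpotent shift matrix, and take
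$$
H=\tfrac12I+\rho J,\qquad 0<\rho<\tfrac12 . \tag{1.3}
$$
Every Hurst exponent equals $1/2$. Yet, if the amplitude is well conditioned and $\log a\ll p\le n_j$, then $\widehat\mu_j$ converges to the arcsine law on $[\frac12-\rho,\frac12+\rho]$. The histogram has two peaks, and neither is at a Hurst exponent.

Under assumptions (A1)–(A3) of Section 2, we prove the following.

* The Hurst distribution is recovered at all scales $a^\delta$, $0<\delta\le1$, exactly when polynomially small perturbations of $2^H$ cannot spread it. In that case the whole matrix $\widehat\Lambda_j$, which also carries the cointegration spaces, is consistent in normalized Frobenius norm (Theorem 3.2).
* For bounded, stationary, ergodic, finite-range couplings on a box of side $L\gg\log a$, satisfying the numerical range condition (A1′), the limit is the real part of a *Brown measure* (Theorem 3.3 and Corollary 3.4). If also $L\gg\log n$, this limit is the asymptotic Hurst distribution of another ofBm that discrete measurements cannot distinguish from $X$.
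* Recovery holds for all admissible $H$ if and only if $p=o(\log a)$. For $p\gg\log a$, the convex order describes all possible limits (Theorem 3.6).
* For any $H$ satisfying (A1′), at all octaves outside a set of bounded logarithmic measure, the method approximates the scaling structure of a matrix polynomially close to $2^H$. The bound does not depend on $p$ or $H$ (Theorem 3.7).

These results rest on a statement about matrices. Yamamoto (1967) proved that the $j$-th roots of the singular values of $A^j$ converge to the moduli of the eigenvalues of $A$. Nayak (2023) proved convergence of the matrices $(A^{*j}A^j)^{1/2j}$. For a fixed operator in a II$_1$ factor, Haagerup and Schultz (2009) proved the analogous result, with the measure of Brown (1986) in place of the eigenvalues. Each of these theorems keeps the operator fixed, whereas our matrix changes with $j$. Theorem 3.1 bounds the error in Yamamoto's theorem from both sides by a resolvent integral, with absolute constants. It can be viewed as a bulk counterpart of the Kreiss matrix theorem, whose constant grows with the dimension (Trefethen and Embree (2005)).

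Some ingredients have a history. Jensen's formula and block-cyclic matrices are standard in the study of transfer matrices (e.g., Molinari (2003)). Lemma B.2 is a version of regularization by noise (Śniady (2002), Guionnet et al. (2014), Vogel and Zeitouni (2021)). Convergence of eigenvalues to a Brown measure is a separate question, with recent advances by Collins et al. (2026) and Han (2026). We do not require it, and it fails for (1.3).

Section 2 sets up the model. Section 3 states and proves the main results, and Section 4 discusses what remains open. The wavelet assumptions and two auxiliary estimates are in the appendices.

## 2 Preliminaries and assumptions

### 2.1 Notation

We write $\log$ for the base 2 logarithm and $^*$ for the adjoint. A $p\times p$ matrix $B$ has singular values $\sigma_1(B)\le\dots\le\sigma_p(B)=\|B\|$, and
$$
\|B\|_2^2=\frac1p\operatorname{tr}BB^*,\qquad \ell(B)=\frac1p\sum_k\log^+\sigma_k(B).
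$$
The quadratic Wasserstein distance is denoted by $d$. By the Hoffman–Wielandt inequality, the e.s.d.s of Hermitian matrices $B,B'$ are within distance $\|B-B'\|_2$.

For $B$ invertible and $\Sigma$ positive definite, the exponential metric increasing property (Bhatia (2007), Section 6.1) gives
$$
\|\log(B\Sigma B^*)-\log(BB^*)\|_2\le\|\log\Sigma\|_2 . \tag{2.1}
$$
Constants $c,C$ never depend on $n$, $p$ or $j$.

### 2.2 Measurements

Every ofBm with Hurst exponents in $(0,1)$ has a representation
$$
X(t)=\int_{\mathbb R}\frac{e^{\mathbf itx}-1}{\mathbf ix}\Big(x_+^{-H+I/2}M+x_-^{-H+I/2}\overline M\Big)\widetilde B(dx), \tag{2.2}
$$
where $M$ is a complex matrix and $\widetilde B$ is a standard Hermitian Gaussian random measure (Didier and Pipiras (2011)). Fix $\varpi\in(0,1/2)$. The real matrix $H$, the amplitude $M$, the dimension $p$, the octave $j$ and a number $K\ge1$ may all depend on $n$.

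**Assumption (A1).** $\|s^H\|\le K\max\{s^\varpi,s^{1-\varpi}\}$ for all $s>0$.

**Assumption (A2).** $K^{-1}I\le MM^*\le KI$.

**Assumption (A3).** As $n\to\infty$, $a=2^j\to\infty$ and $\log K=o(j)$. Moreover, $p\le n_i$ for all $i\le j$.

Assumption (A1) is a uniform version of the requirement that the Hurst exponents lie in $(0,1)$. It holds with $1$ in place of $K$ under the following numerical range condition.

**Assumption (A1′).** $\varpi I\le\frac12(H+H^*)\le(1-\varpi)I$.

Assumptions (A1)–(A3) are preserved when $X$ is multiplied by a coordinates matrix with singular values $a^{o(1)}$. When $H$ is random, (2.2) describes the conditional law of $X$.

### 2.3 Wavelet random matrices

In continuous time,
$$
D(2^j,k)=2^{-j/2}\int\psi(2^{-j}t-k)X(t)\,dt .
$$
In discrete time, $X(t)$ is replaced by $\sum_iX(i)\phi(t-i)$, as in Mallat's algorithm. The sum in (1.1) runs over the $n_j=n2^{-j}+O(1)$ consecutive shifts unaffected by the border. All results hold in both settings, under the standing assumptions (W1)–(W2) of Appendix A.

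### 2.4 Hurst spectrum and pseudospectrum

Let $A$ be an invertible matrix with eigenvalues $\alpha_k$, ordered so that $h_k=\log|\alpha_k|$ is nondecreasing. Choose an orthonormal Schur basis $q_1,\dots,q_p$ for $A^*$ in this order. Thus $\operatorname{span}(q_1,\dots,q_k)$ is $A^*$-invariant, with eigenvalues $\bar\alpha_1,\dots,\bar\alpha_k$. Define
$$
\Lambda_j(A)=\frac1{2j}\log(A^jA^{*j}),\qquad \Lambda_\infty(A)=\sum_kh_k\,q_kq_k^* .
$$
For $j\le\infty$, let $\mu_j(A)$ be the e.s.d. of $\Lambda_j(A)$, and let $v_j(A)=\|\Lambda_j(A)\|_2^2$ be its second moment.

When the argument is omitted, $A=2^H$. Then $\mu_\infty$ is the Hurst distribution. The spectral subspace of $\Lambda_\infty$ for $(-\infty,x]$ is the sum of the generalized eigenspaces of $H^*$ with real part at most $x$. This is the cointegration space of linear combinations of $X$ that scale with exponent at most $x$.

We use two consequences of the majorization inequalities of Weyl and Horn (Bhatia (1997), Chapters II and III):
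$$
\mu_\infty\le_{\rm cx}\mu_j,\qquad j\mapsto j\|\Lambda_j(A)\|_2\ \text{ is subadditive}. \tag{2.3}
$$
Here $\mu\le_{\rm cx}\nu$ means that $\int f\,d\mu\le\int f\,d\nu$ for every convex $f$.

The sampling error is handled by Proposition B.1, which gives
$$
\mathbb E\|\widehat\Lambda_j-\Lambda_j\|_2^2\le C\Big(\frac{\log2K}{j}\Big)^2\to0 . \tag{2.4}
$$

For a compactly supported probability measure $m$ on $\mathbb C$ with bounded density, and $\varepsilon\ge0$, put
$$
U^m_B(\varepsilon)=\int\frac1p\sum_k\log\max\{\sigma_k(B-z),\varepsilon\}\,m(dz).
$$
Let $m_0$ be the law of $2^xe^{\mathbf i\theta}$, with $(x,\theta)$ uniform on $[0,1]\times[0,2\pi]$. The *pseudospectral mass* of $A=2^H$ is
$$
\mathcal P(\varepsilon)=U_A^{m_0}(\varepsilon)-U_A^{m_0}(0)=\int\ell\big(\varepsilon(A-z)^{-1}\big)\,m_0(dz). \tag{2.5}
$$
It is nondecreasing in $\varepsilon$, and its integrand vanishes outside the $\varepsilon$-pseudospectrum of $A$.

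If all eigenvalues of $B$ have modulus in $[1,2]$, Jensen's formula gives
$$
v_\infty(B)=2U_B^{m_0}(0)-1 . \tag{2.6}
$$
Under (A1), Neumann series give $\|(A-z)^{-1}\|\le CK$ for $|z|\le1$ and for $|z|\ge2$. Hence (2.6) applies to $B=A+E$ whenever $\|E\|<1/(CK)$.

## 3 Main results

### 3.1 A dimension-free form of Yamamoto's theorem

Let $\langle\cdot\rangle$ denote the average over the unit circle. Set
$$
\Delta_j=\frac1j\ell(A^j)-\frac1p\sum_k\log^+|\alpha_k|,\qquad
\Psi(\varepsilon)=\big\langle\ell\big(\varepsilon(A-z)^{-1}\big)\big\rangle_z .
$$

**Theorem 3.1.** *Let $A$ be any invertible complex matrix, let $j\ge1$, and put $\kappa=\sum_{i=0}^{j-1}\|A^i\|$.*

*(i) For every $\varepsilon\in(0,1]$,*
$$
\Psi\Big(\frac1{2\kappa^2}\Big)-\frac1j\ \le\ \Delta_j\ \le\ \Psi(\varepsilon)+\frac{3+\log(1/\varepsilon)}j .
$$

*(ii) $\|\Lambda_j(A)-\Lambda_\infty(A)\|_2^2\le v_j(A)-v_\infty(A)$.*

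*Proof.* For all but finitely many $w$ on the unit circle,
$$
\tfrac1p\log|\det(A^j-w)|=\ell(A^j-w)-\ell\big((A^j-w)^{-1}\big).
$$
By Jensen's formula, the left side averages to $\frac jp\sum_k\log^+|\alpha_k|$. Corresponding singular values of $A^j-w$ and $A^j$ differ by at most one, so $|\ell(A^j-w)-\ell(A^j)|\le1$. Therefore
$$
\Big|j\Delta_j-\big\langle\ell\big((A^j-w)^{-1}\big)\big\rangle_w\Big|\le1 . \tag{3.1}
$$

For the upper bound, use the partial fraction expansion
$$
(A^j-w)^{-1}=\frac1{jw}\sum_{z^j=w}z\,(A-z)^{-1}.
$$
By Rotfel'd's inequality (Bhatia (1997), Section IV.2), the map $B\mapsto\sum_k\log(1+\sigma_k(B))$ is subadditive. For $s\ge0$ we also have
$$
\log^+s\le\log(1/\varepsilon)+\log(1+\varepsilon s),\qquad \log(1+s/j)\le\log^+s+2/j .
$$
Together these give
$$
\ell\big((A^j-w)^{-1}\big)\le\log(1/\varepsilon)+2+\sum_{z^j=w}\ell\big(\varepsilon(A-z)^{-1}\big).
$$
The last sum averages to $j\Psi(\varepsilon)$. The upper bound follows from (3.1).

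For the lower bound, define $\mathcal C$ on $(\mathbb C^p)^j$ by $(\mathcal Cy)_k=Ay_k-y_{k+1}$, with $y_{j+1}=wy_1$. Diagonalizing the twisted cyclic shift shows that $\mathcal C$ is unitarily equivalent to $\bigoplus_{z^j=w}(A-z)$. On the other hand, $\mathcal Cy=b$ is solved by
$$
y_1=(A^j-w)^{-1}\sum_{i\le j}A^{j-i}b_i,\qquad y_k=A^{k-1}y_1-\sum_{i<k}A^{k-1-i}b_i .
$$
Thus $\mathcal C^{-1}=B_1(A^j-w)^{-1}B_2+B_3$, where each $B_i$ has norm at most $\kappa$.

The first summand has rank at most $p$. Hence the $p$ largest singular values of $\mathcal C^{-1}$ are bounded by $\kappa^2s+\kappa\le2\kappa^2\max\{s,1\}$, where $s$ runs over the singular values of $(A^j-w)^{-1}$. The others are at most $\kappa$. Consequently,
$$
\sum_{z^j=w}\ell\Big(\frac{(A-z)^{-1}}{2\kappa^2}\Big)\le\ell\big((A^j-w)^{-1}\big).
$$
Averaging over $w$ and using (3.1) completes the proof of (i).

For (ii), let $Y=A^jA^{*j}$ and $Q_k=(q_1,\dots,q_k)$. Since the range of $Q_k$ is $A^*$-invariant,
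$$
\log\det(Q_k^*YQ_k)=2j\sum_{i\le k}h_i .
$$
Jensen's inequality, applied in an eigenbasis of $Q_k^*YQ_k$, gives $\operatorname{tr}Q_k^*(\log Y)Q_k\le\log\det(Q_k^*YQ_k)$. Thus
$$
S_k:=\sum_{i\le k}\big(q_i^*\Lambda_j(A)q_i-h_i\big)\le0,\qquad S_p=0 .
$$
Summation by parts yields
$$
\operatorname{tr}\Lambda_\infty(A)\big(\Lambda_j(A)-\Lambda_\infty(A)\big)=-\sum_{k<p}(h_{k+1}-h_k)S_k\ge0 .
$$
Expanding the square proves (ii). $\Box$

Now let $A=2^H$ satisfy (A1), and let $j\ge\varpi^{-1}\log K$. Then $\mu_j$ and $\mu_\infty$ are supported in $[0,1]$. For the matrix $2^{-x}A$ with $x\in[0,1]$, we have $\kappa\le K2^j$ and
$$
\Delta_j=\int(h-x)^+\,(\mu_j-\mu_\infty)(dh).
$$
Integrate Theorem 3.1(i) over $x\in[0,1]$, using $\varepsilon/2$ in the upper bound. For every $\varepsilon\in(0,1]$, we obtain
$$
2\mathcal P\Big(\frac1{2K^24^{j}}\Big)-\frac2j\ \le\ v_j-v_\infty\ \le\ 2\mathcal P(\varepsilon)+\frac{8+2\log(1/\varepsilon)}j . \tag{3.2}
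$$

### 3.2 Recovery of the Hurst distribution

**Theorem 3.2.** *Under (A1)–(A3), the following are equivalent as $n\to\infty$.*

*(a) For every $\delta\in(0,1]$, $d(\widehat\mu_{\lceil\delta j\rceil},\mu_\infty)\to0$ in probability.*

*(b) For every $\delta\in(0,1]$, $\mathbb E\|\widehat\Lambda_{\lceil\delta j\rceil}-\Lambda_\infty\|_2^2\to0$.*

*(c) For every $\delta>0$, $\mathcal P(a^{-\delta})\to0$.*

*(d) For every $\delta>0$,*
$$
\sup\big\{v_\infty(2^H+E)-v_\infty(2^H):\ E\text{ real},\ \|E\|\le a^{-\delta}\big\}\to0 .
$$

*Proof.* Write $i=\lceil\delta j\rceil$. By (A3), relations (2.4) and (3.2) apply at octave $i$ for large $n$.

Assume (c). Taking $\varepsilon=a^{-\delta'}$ in (3.2) gives $\limsup(v_i-v_\infty)\le2\delta'/\delta$ for every $\delta'>0$. Theorem 3.1(ii) and (2.4) then yield (b). The Hoffman–Wielandt inequality shows that (b) implies (a).

Assume (a). By (2.4), $d(\mu_i,\mu_\infty)\to0$, so $v_i-v_\infty\to0$. Since $2K^24^i\le a^{3\delta}$ for large $n$, (3.2) gives $\mathcal P(a^{-3\delta})\to0$. Monotonicity of $\mathcal P$ gives (c).

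It remains to compare (c) and (d). By (2.6) and Lemma B.2(i), the supremum in (d) is at most $2\mathcal P(a^{-\delta/2})+4a^{-\delta/2}$. By Lemma B.2(ii) with $\varepsilon=a^{-3\delta}$, it is at least
$$
2\mathcal P(a^{-3\delta})-C\Big(\frac{\log(2+2K)}{\delta j}\Big)^{1/2}.
$$
The last term vanishes by (A3). $\Box$

**Remark.** In the model of Abry et al. (2024), $H=\mathbf P\operatorname{diag}(H_1,\dots,H_p)\mathbf P^{-1}$, and we may take $K\ge\|\mathbf P\|\|\mathbf P^{-1}\|$. The integrand in (2.5) is then at most $\log^+(K\varepsilon/|\operatorname{Im}z|)$, so (c) holds. After conditioning on $\mathbf P$ and the exponents, Theorem 3.2 gives their limit law for every $p\le n_j$. Statement (b) adds the eigenvectors, with no separation assumed between the exponents.

### 3.3 The Brown measure limit

Let $T$ belong to a von Neumann algebra with a faithful normal tracial state $\tau$. Its *Brown measure* $\beta_T$ is the probability measure on $\mathbb C$ such that
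$$
\tau(\log|T-z|)=\int\log|w-z|\,\beta_T(dw),\qquad z\in\mathbb C .
$$
Let $\nu_T$ be the image of $\beta_T$ under $w\mapsto\operatorname{Re}w$. We use three known facts.

* The functional $\tau(\log|\cdot|)$ is additive on products.
* For entire $f$, the measure $\beta_{f(T)}$ is the image of $\beta_T$ under $f$, and $\tau(f(T))=\int f\,d\beta_T$ (Brown (1986)).
* As $i\to\infty$, the spectral distribution of $(T^iT^{*i})^{1/2i}$ converges to the image of $\beta_T$ under $w\mapsto|w|$ (Haagerup and Schultz (2009), Theorem 8.1).

In particular, the spectral distribution of $\Lambda_i(2^T)$ converges to $\nu_T$.

We say that $H\to T$ in $*$-moments if $p^{-1}\operatorname{tr}Q(H,H^*)\to\tau(Q(T,T^*))$ for every noncommutative polynomial $Q$. Suppose $\|H\|,\|T\|\le R-1$ for a fixed $R$. Let $m_1$ be the uniform law on the disc $|z|\le R$, and define $U^{m_1}_T$ as in Section 2.4, with $\tau$ in place of the normalized trace.

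**Theorem 3.3.** *Assume (A1′), (A2), (A3), and let $H\to T$ in $*$-moments, with norms bounded as above. Suppose that, for some $\varepsilon_n\in(0,a^{-4}]$,*
$$
\liminf_{n\to\infty}U^{m_1}_H(\varepsilon_n)\ge U_T^{m_1}(0). \tag{3.3}
$$

*(i) Then $\mu_j\to\nu_T$ weakly, and $\widehat\mu_j\to\nu_T$ weakly in probability.*

*(ii) There are real matrices $H'$ with $\|H'-H\|\le2\sqrt{\varepsilon_n}$ whose Hurst distributions converge to $\nu_T$, and for which*
$$
\mathbb E\|\widehat\Lambda_j-\Lambda_\infty(2^{H'})\|_2^2\to0 .
$$

*(iii) If $\varepsilon_n\le n^{-10}$, the total variation distance between the laws of $(X(1),\dots,X(n))$ under $(H,M)$ and $(H',M)$ tends to zero.*

*Proof.* Apply Lemma B.2(ii) to $H$. It gives a real $H'=H+E$, with $\|E\|\le2\sqrt{\varepsilon_n}$, such that
$$
\liminf U^{m_1}_{H'}(0)\ge U^{m_1}_T(0).
$$
Also $H'\to T$ in $*$-moments, and $H'$ eventually satisfies (A1′) with $\varpi/2$. For $|w|\le R$,
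$$
\int\ln|z-w|\,m_1(dz)=\ln R-\frac12+\frac{|w|^2}{2R^2}. \tag{3.4}
$$
Hence the eigenvalues $w_k$ of $H'$ satisfy
$$
\liminf\frac1p\sum_k|w_k|^2\ge\int|w|^2\,d\beta_T,\qquad
\frac1p\sum_kw_k^2\to\tau(T^2)=\int w^2\,d\beta_T .
$$
Put $A'=2^{H'}$ and $v_*=\int h^2\,\nu_T(dh)$. Since $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}(w^2)$,
$$
\liminf v_\infty(A')\ge v_* . \tag{3.5}
$$

For fixed $i$, the matrix $\Lambda_i(A')$ is a uniform limit of $*$-polynomials in $H'$. So $\mu_i(A')$ converges to the spectral distribution of $\Lambda_i(2^T)$, whose second moment tends to $v_*$ as $i\to\infty$. By Theorem 3.1(ii) and (3.5),
$$
\lim_{i\to\infty}\limsup_{n\to\infty}\|\Lambda_i(A')-\Lambda_\infty(A')\|_2=0 .
$$
It follows that $\mu_\infty(A')\to\nu_T$.

Subadditivity in (2.3) gives $\|\Lambda_j(A')\|_2\le\|\Lambda_i(A')\|_2+Ri/j$. Letting $n\to\infty$ and then $i\to\infty$, we get $\limsup v_j(A')\le v_*$. A second use of Theorem 3.1(ii) and (3.5) yields
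$$
\|\Lambda_j(A')-\Lambda_\infty(A')\|_2\to0 .
$$
By Duhamel's formula, $\|a^{-H}a^{H'}-I\|\le a\|E\|\to0$. Thus $\|\Lambda_j(A')-\Lambda_j\|_2\to0$ by (2.1). Together with (2.4), this proves (i) and (ii).

For (iii), let $\Gamma,\Gamma'$ be the two $np\times np$ covariance matrices. Keeping only the frequencies $x\in[2\pi,4\pi]$ in (2.2) gives
$$
\operatorname{Var}\sum_{t=1}^ny_t^*X(t)\ge\frac cK\int_{2\pi}^{4\pi}\Big|\sum_ty_t(e^{-\mathbf itx}-1)\Big|^2dx\ge\frac cK\sum_t|y_t|^2 .
$$
So $\Gamma\ge cK^{-1}I$. For $x>0$, Duhamel's formula gives
$$
\|x^{-H}-x^{-H'}\|\le\|E\|\,|\ln x|\max\{x^{-\varpi/2},x^{-1+\varpi/2}\}.
$$
By (2.2), each $p\times p$ block of $\Gamma-\Gamma'$ therefore has norm at most $CKn^2\|E\|$. Since $p\le Cn$, the unnormalized Frobenius norm of $\Gamma^{-1/2}\Gamma'\Gamma^{-1/2}-I$ is at most $CK^2n^4\|E\|\le CK^2/n$. This tends to zero because $K=a^{o(1)}$ and $a\le Cn$. The Gaussian relative entropy formula and Pinsker's inequality give (iii). $\Box$

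Condition (3.3) is automatic if the eigenvalue distribution of $H$ converges to $\beta_T$, because $U_H^{m_1}(\varepsilon)\ge U_H^{m_1}(0)$. For example, take $H=\frac12I+\rho G$, where $G$ has independent $\mathcal N(0,1/p)$ entries, $p\to\infty$ and $0<\sqrt2\rho<\frac12-\varpi$. By the circular law (Tao and Vu (2010)), $\widehat\mu_j$ converges to the semicircle law on $[\frac12-\rho,\frac12+\rho]$.

The next result verifies (3.3) with no information on the eigenvalues. Call a real random array $T=(T_{uv})_{u,v\in\mathbb Z^r}$ a *stationary network* if:

* it is stationary and ergodic under simultaneous translations of $u$ and $v$;
* its entries are uniformly bounded and vanish when $|u-v|$ exceeds a fixed range;
* as an operator on $\ell^2(\mathbb Z^r)$, it satisfies (A1′).

The associated trace is $\tau(B)=\mathbb EB_{00}$.

**Corollary 3.4.** *Let $H$ be the restriction of a stationary network $T$ to a box of side $L$, so that $p=L^r$. Assume (A2), (A3) and $\log a=o(L)$. Then $\mu_j$ and $\widehat\mu_j$ converge weakly, in probability, to $\nu_T$. Moreover, $U^{m_1}_H(\varepsilon_n)\to U^{m_1}_T(0)$ in $L^1$ whenever $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(L)$.*

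*Proof.* Write $U_L(\varepsilon)$ for $U_H^{m_1}(\varepsilon)$ on the box of side $L$. The ergodic theorem gives $H\to T$ in $*$-moments almost surely. Hence $U_L(\varepsilon)\to U_T^{m_1}(\varepsilon)$ in $L^1$ for each fixed $\varepsilon>0$. Since $U_T^{m_1}(\varepsilon)\downarrow U_T^{m_1}(0)$ as $\varepsilon\downarrow0$, monotonicity gives
$$
\mathbb E\big(U_L(\varepsilon_n)-U_T^{m_1}(0)\big)^+\to0 . \tag{3.6}
$$

Split a box of side $kL$ into $k^r$ boxes of side $L$. Removing the couplings between them changes a fraction $O(1/L)$ of the rows. Interlacing of singular values and stationarity give
$$
|\mathbb EU_{kL}(\varepsilon)-\mathbb EU_L(\varepsilon)|\le CL^{-1}\log(2R/\varepsilon).
$$
Letting $k\to\infty$ yields $\mathbb EU_L(\varepsilon_n)\ge U_T^{m_1}(0)-o(1)$. With (3.6), this proves the $L^1$ convergence.

Now take $\varepsilon_n=a^{-4}$. Every subsequence has a further subsequence along which (3.3) holds almost surely. Apply Theorem 3.3 along it, conditionally on $T$. $\Box$

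For (1.3), $T$ is a normal operator, and $\beta_T$ is uniform on the circle of radius $\rho$ about $1/2$. This gives the arcsine law announced in the Introduction. If $p/\log n\to\infty$, we may take $\varepsilon_n=n^{-10}$. Theorem 3.3(iii) then shows that no estimator based on $X(1),\dots,X(n)$ can recover the Hurst distribution under both $H$ and $H'$.

The next example adds a directed coupling to the independent random exponents of Abry et al. (2024).

**Example 3.5.** Let $H=\operatorname{diag}(H_1,\dots,H_p)+\rho J$, where $\rho>0$ and the $H_k$ are independent with law $\mu$ on $[\varpi+\rho,1-\varpi-\rho]$. Assume (A2), (A3) and $p/\log a\to\infty$. The Hurst exponents are $H_1,\dots,H_p$ for every $\rho$. Put $u(z)=\int\log|z-h|\,\mu(dh)$. Then
$$
\widehat\mu_j\to\mu\ \text{ in probability}\quad\Longleftrightarrow\quad\rho\le\rho_c:=\inf_{z\in\mathbb C}2^{u(z)} . \tag{3.7}
$$
If $\mu$ is uniform on an interval of length $b$, then $\rho_c=b/(2e)$. If $\mu$ has an atom, then $\rho_c=0$. Thus, for finitely many Hurst modes, every positive coupling changes the limit.

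To prove (3.7), write $T=\mathcal H+\rho S$, with $\mathcal H$ diagonal and $S$ the bilateral shift. For $z\notin\mathbb R$,
$$
T-z=(\mathcal H-z)(I+Z),\qquad Z=\rho(\mathcal H-z)^{-1}S .
$$
The operator $(Z^iZ^{*i})^{1/2i}$ is diagonal. By the law of large numbers, its distribution concentrates at $\rho2^{-u(z)}$. So $\beta_Z$ lives on the circle of this radius. It is uniform there, because $Z$ and $e^{\mathbf i\theta}Z$ have the same $*$-moments. Hence
$$
\int\log|z-w|\,\beta_T(dw)=\max\{u(z),\log\rho\}.
$$
This potential is familiar from periodic and noisy bidiagonal matrices (Brézin and Zee (1998), Basak et al. (2019)).

If $\rho\le\rho_c$, then $\beta_T=\mu$. Otherwise, $\{u<\log\rho\}$ is a nonempty open subset of the disc $|z|\le R$, and (3.4) gives $\int|w|^2d\beta_T>\int h^2d\mu$. Since $\int w^2d\beta_T=\tau(T^2)=\int h^2d\mu$, the second moment of $\nu_T$ exceeds that of $\mu$. Corollary 3.4 now gives (3.7).

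### 3.4 The dimension threshold

**Theorem 3.6.** *Fix sequences $p$, $a$ and $K$ satisfying (A3).*

*(i) The convergence $d(\widehat\mu_j,\mu_\infty)\to0$ in probability holds for every sequence $(H,M)$ satisfying (A1)–(A2) if and only if $p=o(\log a)$.*

*(ii) Suppose $p/\log a\to\infty$, and let $\mu,\nu$ be probability measures on $[\varpi,1-\varpi]$. There is a sequence satisfying (A1)–(A2) with $\mu_\infty\to\mu$ and $\widehat\mu_j\to\nu$ in probability if and only if $\mu\le_{\rm cx}\nu$.*

*Proof.* Suppose $p=o(j)$. By (A1), the Hilbert norm
$$
|y|_*^2=\sum_{i\in\mathbb Z}4^{-\max\{i,0\}}|A^iy|^2
$$
satisfies $|y|\le|y|_*\le CK|y|$ and $|Ay|_*\le2|y|_*$. So a similarity of condition number at most $CK$ makes $A$ upper triangular with norm at most $2$.

Fix $\eta\in(0,1/8)$. A further diagonal similarity, of condition number at most $\eta^{-p}$, multiplies the $i$-th superdiagonal by $\eta^i$. The resulting matrix is within $4\eta$ of its diagonal, whose entries have modulus at least one. By subadditivity,
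$$
\|\Lambda_j\|_2\le\|\Lambda_\infty\|_2+C\eta+\frac{\log(CK)+p\log(1/\eta)}j .
$$
Since $\eta$ is arbitrary, $v_j-v_\infty\to0$. Theorem 3.1(ii) and (2.4) give the convergence in (i).

Conversely, suppose $p\ge cj$ along a subsequence. Take (1.3) with $\rho=\frac12-\varpi$, and $M=I$. For $|\zeta|\le1$, the vector $(1,\zeta,\dots,\zeta^{p-1})$ shows that $\sigma_1(J-\zeta)\le|\zeta|^p$. If $z=2^{1/2+\rho\zeta}$, then $A-z$ is the product of $J-\zeta$ and a matrix of bounded norm. Therefore
$$
\ell\big(a^{-3}(A-z)^{-1}\big)\ge\log(1/|\zeta|)-(3j+C)/p .
$$
This is at least one on a fixed punctured neighborhood of $\zeta=0$. So $\mathcal P(a^{-3})$ stays away from zero, and by (3.2) so does $v_j-v_\infty$. With (2.4), this proves (i).

Necessity in (ii) follows from (2.3) and (2.4). For sufficiency we use the idea of the conformal Skorokhod embedding of Gross (2019). By Strassen (1965), there are random variables $Y\sim\mu$ and $Y'\sim\nu$ with $\mathbb E(Y'\mid Y)=Y$. Partition $[\varpi,1-\varpi]$ into intervals of length at most $\eta$.

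For each interval $I$ with $\mu(I)>0$, choose an even function on the circle whose law is that of $Y'$ given $Y\in I$. Its mean $h_I$ belongs to $I$. Approximate it within $\eta$ in $L^2$ by a Fejér mean
$$
h_I+\sum_{k=1}^{k_I}b_{I,k}\cos k\theta ,
$$
which still takes values in $[\varpi,1-\varpi]$. Put $f_I(z)=h_I+\sum_kb_{I,k}z^k$.

The operator $f_I(S)$ is a deterministic stationary network. It is normal, and the real part of its Brown measure is the law of this Fejér mean. Its finite restrictions $f_I(J)$ have the single eigenvalue $h_I$.

Let $H$ be the direct sum of the blocks $f_I(J)$, with sizes $\mu(I)p+O(1)$. It satisfies (A1′). By Corollary 3.4 applied to each block,
$$
\limsup d(\mu_\infty,\mu)\le\eta,\qquad\limsup d(\mu_j,\nu)\le\eta .
$$
Let $\eta\to0$ sufficiently slowly with $n$, take $M=I$, and apply (2.4). $\Box$

### 3.5 General Hurst matrices

Theorem 3.3(ii) says that wavelet eigenanalysis is consistent for a nearby Hurst matrix. At most octaves, a similar statement holds without any convergence or homogeneity assumption.

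**Theorem 3.7.** *Let $H$ satisfy (A1′), in any dimension, and let $\eta\in(0,1/2)$ and $b\ge3$. There is a set $\mathcal E\subset\mathbb N$ with*
$$
\sum_{j\in\mathcal E}\frac1j\le C\eta^{-2}\log(b/\eta),
$$
*where $C$ depends only on $\varpi$, such that for every $j\notin\mathcal E$ some real matrix $A'$ satisfies*
$$
\|A'-2^H\|\le2^{-bj},\qquad\|\Lambda_j(2^H)-\Lambda_\infty(A')\|_2\le\eta .
$$

*Proof.* Let $j$ exceed a constant depending on $\varpi$. Apply Lemma B.2(ii) to $A=2^H$ with $\varepsilon=2^{-2bj-2}$. By (2.6), it gives a real $A'$ with $\|A'-A\|\le2^{-bj}$ and
$$
v_\infty(A')\ge v_\infty+2\mathcal P(2^{-3bj})-Cj^{-1/2}.
$$
Since $\|A\|,\|A'\|\le2$ and $\|A^{-1}\|\le1$, we have $\|A^{-j}A'^j-I\|\le1/2$. Thus $\|\Lambda_j(A')-\Lambda_j\|_2\le1/j$ by (2.1).

Put $f(s)=\mathcal P(2^{-s})$. Combine Theorem 3.1(ii) for $A'$ with (3.2) for $A$. For $\delta\in(0,1)$, this gives
$$
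\|\Lambda_j-\Lambda_\infty(A')\|_2^2\le C_1\big(f(\delta j)-f(3bj)+\delta+j^{-1/2}\big),
$$
where we may assume $C_1\ge1$.

The function $f$ is continuous, nonnegative and nonincreasing, and $f(0)\le C$ by (B.3). By Fubini's theorem,
$$
\sum_{j\ge1}\frac{f(\delta j)-f(3bj)}j=\int_0^\infty\sum_{s/(3b)\le j\le s/\delta}\frac1j\ |df|(s)\le C\log(3b/\delta).
$$
Take $\delta=\eta^2/(3C_1)$. Let $\mathcal E$ consist of the initial octaves excluded above, those with $j^{-1/2}>\delta$, and those with $f(\delta j)-f(3bj)>\delta$. The last display bounds its logarithmic measure as claimed. $\Box$

Whenever Proposition B.1 applies, the same approximation holds for $\widehat\Lambda_j$, with an additional root mean square error of at most $C\log(2K)/j$.

## 4 Conclusion, discussion and open problems

Under (A1)–(A3), pseudospectral mass decides whether the wavelet spectrum recovers the Hurst distribution. Recovery is guaranteed only for $p=o(\log a)$. For large stationary networks there is still a deterministic limit, given by the Brown measure. In particular, several peaks in a wavelet histogram need not indicate several Hurst modes.

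Several questions are not settled here.

* Theorem 3.2 concerns the whole range of scales $a^\delta$. At a single scale, (3.2) gives a necessary condition and a sufficient condition with different exponents.
* We do not identify the limit law in the critical window $p\asymp\log a$, even for (1.3).
* All statements concern the bulk of the spectrum. Extreme eigenvalues and fluctuations require other arguments.
* The measurements are Gaussian. Apart from Theorem 3.3(iii), this is used only in Proposition B.1, so a non-Gaussian version of that estimate would extend the other results.

## Appendix A. Wavelet framework

**Assumption (W1).** The real function $\psi$ is bounded and compactly supported, $\int\psi=0$, and its integer translates are orthonormal.

**Assumption (W2).** The real function $\phi$ is bounded and compactly supported, and $\sum_i\phi(t-i)=1$ almost everywhere.

The Haar and Daubechies systems satisfy both assumptions. Write $\widehat\psi(x)=\int e^{-\mathbf ixt}\psi(t)\,dt$. Parseval's identity, applied to the periodization of $e^{-\mathbf ixt}\psi(t)$, gives
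$$
\sum_{k\in\mathbb Z}|\widehat\psi(x+2\pi k)|^2=1\quad\text{for every }x. \tag{A.1}
$$

In both time settings,
$$
D(a,k)=a^{1/2}\int X(a(u+k))\,\psi_a(du). \tag{A.2}
$$
In continuous time $\psi_a(du)=\psi(u)\,du$, and in discrete time
$$
\psi_a=\sum_i\Big(\int\psi(u)\phi(au-i)\,du\Big)\delta_{i/a}.
$$
These signed measures have total mass zero, and uniformly bounded support and total variation. Also, $\widehat\psi_a\to\widehat\psi$ locally uniformly. Since $\widehat\psi(0)=0$, relation (A.1) and compactness give a constant $b_0>1$ such that, for all large $a$ and all $x$,
$$
\sum_{k:\ 1/b_0<|x+2\pi k|<b_0}|\widehat\psi_a(x+2\pi k)|^2\ge\frac14 . \tag{A.3}
$$

## Appendix B. Auxiliary results

The first result bounds the sampling error.

**Proposition B.1.** *Assume (A1), (A2) and $p\le n_j$. If $j\ge j_0$, then $\mathbf W_j$ is almost surely invertible and*
$$
\mathbb E\|\widehat\Lambda_j-\Lambda_j\|_2^2\le C(\log2K)^2/j^2 .
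$$
*Here $C$ and $j_0$ depend only on $\varpi$, $\psi$ and $\phi$.*

*Proof.* Put $N=n_j$, $\xi_k=a^{-H-I/2}D(a,k)$ and $\Sigma=N^{-1}\sum_k\xi_k\xi_k^*$. Then $\mathbf W_j=aA^j\Sigma A^{*j}$. By (2.1), it suffices to show that
$$
\mathbb E\|\log\Sigma\|_2^2\le C(\log2K)^2 . \tag{B.1}
$$

By (A.2) and self-similarity, $(\xi_k)$ has the law of $\big(\int X(u+k)\,\psi_a(du)\big)$. For real vectors $y_k$, (2.2) gives
$$
\operatorname{Var}\sum_ky_k^*\xi_k=\int\frac{|\widehat\psi_a(x)|^2}{|x|}\Big|M_x^*\,|x|^{-H^*}\sum_ky_ke^{-\mathbf ikx}\Big|^2dx, \tag{B.2}
$$
where $M_x=M$ for $x>0$ and $M_x=\overline M$ for $x<0$. Since $|\widehat\psi_a(x)|\le C\min\{|x|,1\}$, assumptions (A1)–(A2) imply $\mathbb E\operatorname{tr}\Sigma\le CK^3p$. So the expected fraction of eigenvalues of $\Sigma$ above $K^3s$ is at most $C/s$.

Restrict (B.2) to $1/b_0<|x|<b_0$ and use (A.3). This shows that the joint covariance of the $pN$ entries of $(\xi_k)$ is at least $\gamma I$, with $\gamma=cK^{-3}$. In law, the matrix $(\xi_k)$ is therefore $\sqrt\gamma$ times a standard Gaussian matrix, plus an independent matrix. Hence the squared distance from one row to the span of $q$ other rows stochastically dominates $\gamma\chi^2_{N-q}$. In particular, $\Sigma$ is almost surely invertible.

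For $s\in(0,1)$, let $F(s)$ be the expected fraction of eigenvalues of $\Sigma$ below $\gamma s$. Recall that $(\Sigma^{-1})_{ii}$ equals $N$ divided by the squared distance from row $i$ to the span of the other rows.

Delete $k=\lceil p\sqrt s\rceil+1$ rows. If $k<p$, interlacing and the expected trace of the inverse minor give
$$
pF(s)\le k+\frac{s(p-k)N}{N-p+k-1}\le2+2p\sqrt s .
$$
The final bound is trivial if $k\ge p$.

Next, if $\Sigma$ has an eigenvalue below $\gamma s$, one of the $p$ squared distances is at most $Np\gamma s$. With $q=N-p+1$, we have $N\le pq$ and $\mathbb P(\chi_q^2\le qt)\le\sqrt{et}$. Thus $F(s)\le2p^2\sqrt s$. Combining the two estimates,
$$
F(s)\le\min\{2/p+2\sqrt s,\ 2p^2\sqrt s\}\le Cs^{1/6}.
$$
Integrating the upper and lower tails proves (B.1). $\Box$

The second result compares the regularized potential with the potentials of nearby matrices.

**Lemma B.2.** *Let $B$ be a real matrix, let $m$ be a compactly supported probability measure on $\mathbb C$ with bounded density, and let $0<\varepsilon\le1/2$.*

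*(i) If $\|E\|\le\varepsilon^2$, then $U^m_{B+E}(0)\le U^m_B(\varepsilon)+2\varepsilon$.*

*(ii) There is a real $E$ with $\|E\|\le2\sqrt\varepsilon$ and*
$$
U^m_{B+E}(0)\ge U_B^m(\varepsilon)-C_m\Big(\frac{\log(2+\|B\|)}{\log(1/\varepsilon)}\Big)^{1/2}.
$$

*Proof.* Part (i) follows from $\sigma_k(B+E-z)\le(1+\varepsilon)\max\{\sigma_k(B-z),\varepsilon\}$.

For (ii), note that $\int\log|w-z|\,m(dz)$ is bounded below uniformly in $w$. Hence
$$
\int\ell\big((B-z)^{-1}\big)\,m(dz)=\int\ell(B-z)\,m(dz)-U_B^m(0)\le C_m\log(2+\|B\|). \tag{B.3}
$$
Let $q(z)$ be the number of singular values of $B-z$ that are at most $\varepsilon$. By (B.3),
$$
\theta:=\int\frac{q(z)}p\,m(dz)\le C_m\frac{\log(2+\|B\|)}{\log(1/\varepsilon)} .
$$

We first find a complex perturbation. Let $V$ be a Haar unitary matrix, and fix $z$. By invariance, $|\det(B-z+\varepsilon V)|$ has the law of $|\det(\operatorname{diag}(s_k)+\varepsilon V)|$, where $s_k=\sigma_k(B-z)$.

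Multiply the first $q=q(z)$ rows of $V$ by $\zeta_1$ and the others by $\zeta_2$, where $\zeta_1,\zeta_2$ are independent uniform phases. This preserves the law of $V$. The circular mean of the log-modulus of a polynomial is at least the log-modulus of its constant coefficient, and also of its leading coefficient. Taking the constant coefficient in $\zeta_2$, and then the leading one in $\zeta_1$, gives
$$
\mathbb E\log|\det(B-z+\varepsilon V)|\ge\sum_k\log\max\{s_k,\varepsilon\}+\mathbb E\log|\det V_q|,
$$
where $V_q$ is the upper left $q\times q$ corner of $V$.

Realize the first $q$ columns of $V$ by orthonormalizing a standard complex Gaussian $p\times q$ matrix $G$, with top square block $G_q$. Then $|\det V_q|^2=|\det G_q|^2/\det G^*G$. The numerator is a product of Gamma variables with shapes $1,\dots,q$. Hadamard's inequality bounds the denominator. For $q\ge1$, we obtain
$$
\mathbb E\ln|\det V_q|^2\ge\sum_{i=1}^q(\ln i-1)-q\ln p\ge-q\ln(e^2p/q)\ge-C\sqrt{pq}.
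$$
Integrating over $z$, we find a unitary $V$ such that
$$
U^m_{B+\varepsilon V}(0)\ge U^m_B(\varepsilon)-C\sqrt\theta .
$$

It remains to make the perturbation real. Write $\varepsilon V=E_1+\mathbf iE_2$, with $E_1,E_2$ real and of norm at most $\varepsilon$. The function
$$
g(\zeta)=U^m_{B+E_1+\zeta E_2}(0)
$$
is continuous and subharmonic on $\mathbb C$, and $g(\zeta)-\log^+|\zeta|$ is bounded above. Compare it with the Green function of the complement of $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. The maximum principle gives
$$
g(\mathbf i)\le\max_{t\in[-\varepsilon^{-1/2},\,\varepsilon^{-1/2}]}g(t)+\log\big(\sqrt\varepsilon+\sqrt{1+\varepsilon}\big).
$$
The last term is at most $2\sqrt\varepsilon$, which is absorbed by the error in (ii). For a maximizing $t$, the real matrix $E=E_1+tE_2$ has norm at most $2\sqrt\varepsilon$ and satisfies the claim. $\Box$
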